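# On the size of sigmoidal networks with one and two hidden layers for the parity problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $N$-bit parity problem can be solved with $\lfloor N/2\rfloor+1$ standard sigmoidal units in one hidden layer, and the known solutions with any fixed number of layers use a positive power of $N$ units. We show that two hidden layers with $N^{o(1)}$ units in total are enough. For every $\varepsilon>0$, $O(N^\varepsilon)$ units are enough even when all weights are polynomially bounded. These networks have integer input weights. We also prove that a single hidden layer with integer input weights needs $N^{1/7-o(1)}$ units, however large the weights and however small the margin. The second hidden layer therefore gives a superpolynomial saving. The lower bound rests on a symmetrization lemma that holds for arbitrary real weights.

**Keywords:** Parity problem, sigmoid function, number of hidden units, depth separation.

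## 1. Introduction

A network solves the $N$-bit parity problem if it decides, for every binary vector of length $N$, whether the number of ones is odd. Neighbouring vectors always lie in different classes, so the size of a solution has long served as a measure of what an architecture can do. We study this size for the standard architecture, in which

- arcs join consecutive layers only, and
- every unit has the transfer function $\sigma(x)=1/(1+e^{-x})$.

Sontag [13] showed that $\lfloor N/2\rfloor+1$ units in one hidden layer suffice. Setiono [10] obtained such a network explicitly, letting all hidden units read multiples of one linear form. With $d$ hidden layers, and arcs that may skip layers, $O(N^{1/d})$ units suffice [11].

The known lower bounds suggest that a power of $N$ cannot be avoided at fixed depth. Threshold networks with $d$ hidden layers need $\Omega(N^{1/(2d)})$ units for any weights [4]. Sigmoidal networks need $\Omega(N^{1/d-\varepsilon})$ units if the weights are polynomially bounded and the two classes are separated by an inverse polynomial margin [12]. The recent bounds for parity of Li, Reichman, Williams and Wu [6] also assume such a margin. Without a margin, polynomial bounds have been proved for the selection function by counting subfunctions [5, 6]. That method gives nothing for parity.

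In this paper we show that two hidden layers need no power of $N$ at all. The construction uses a short formula for a truncated theta series, which Frijio [1] found in his disproof of the $\tau$-conjecture for Newton polygons. We turn such formulas into networks. To bound the weights, we also rework his argument with an identity of Hrubeš [3].

We then prove that one hidden layer does need a power of $N$. The symmetrization of Minsky and Papert [9] is of no use here, because averaging over permutations multiplies the number of units. We replace it by an entropy argument, which shows that every small solution yields a solution of Setiono's kind for polynomially fewer bits. The resulting bound holds if the nonzero input weights are not very small, with no condition on the margin. It also holds for arbitrary input weights if the margin is not extremely small. We know of no earlier polynomial lower bound for parity in sigmoidal networks that is free of a margin condition.

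## 2. Main results

We use the following notation.

- $|x|$ is the number of ones in $x\in\{0,1\}^N$.
- $f(x)$ is the net input of the output unit. The network *solves* the problem if $f(x)>0$ for odd $|x|$ and $f(x)<0$ for even $|x|$. Scaling $f$ then brings the output as close to the targets as desired.
- The network has *margin* $\mu\ge0$ if $|f(x)|>\mu$ for all $x$.
- The *input weights* are the weights of the arcs leaving the input layer. They do not include the biases.
- For one hidden layer of $H$ units, $f(x)=F(Wx)$, where
$$F(y)=\tau+\sum_{j=1}^H v_j\,\sigma(y_j+b_j)$$
and $W$ has columns $w_1,\dots,w_N\in\mathbb R^H$.
- $c$ and $C$ are positive absolute constants, which may change from line to line. Logarithms are natural.

We begin with two hidden layers. The construction is based on the polynomial
$$\Theta_n(X,Y)=\sum_{a=0}^{2^n-1}(-1)^aX^aY^{a^2}.$$
For an integer $s$ with $0\le s<2^n$,
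$$\Theta_n(e^{4s},e^{-2})=e^{2s^2}\sum_a(-1)^ae^{-2(s-a)^2}=(-1)^se^{2s^2}(1+\eta),\qquad|\eta|<\tfrac12, \tag{1}$$
because $2\sum_{d\ge1}e^{-2d^2}<\frac12$. The sign of this number at $s=|x|$ is thus determined by the parity of $x$. We need formulas
$$\Theta_n=\sum_{i=1}^k\prod_{j=1}^rQ_{ij}(X,Y), \tag{2}$$
where the $Q_{ij}$ are real Laurent polynomials. Let $T$ be the total number of distinct monomials that occur in them.

**Lemma 1 (Short formulas for $\Theta_n$)**

1. *(Frijio) For all large $n$ there is a formula (2) with $r\le\log n$ and $\log(kT)=O(n/(\log n)^{1/4})$.*
2. *For every $\varepsilon>0$ there are $r$ and $g$ such that, for all large multiples $n$ of $g^2$, there is a formula (2) with $k,T\le2^{\varepsilon n}$ whose exponents and coefficients are at most $2^{O(n)}$ in absolute value.*

Part 1 is Theorem 1.1 of [1], with $r$ as chosen in Section 5 of that paper. That theorem represents $Y^h\Theta_n$, for some integer $h\ge 0$, with at most $t$ monomials in each factor and $\log(krt)=O(n/(\log n)^{1/4})$. We divide one factor of each product by $Y^h$ and note that $T\le krt$. Part 2 is proved in the Appendix.

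**Lemma 2 (From a formula to a network)** *Suppose that (2) holds and $N<2^n$. Then the $N$-bit parity problem is solved by a network with integer input weights, $T$ units in the first hidden layer and $k2^r$ units in the second. If $r$ is fixed and $k$, $T$, the exponents and the coefficients are at most $N^{O(1)}$ in absolute value, then so are all weights and biases.*

**Proof** Put $s=|x|$. For each monomial $X^mY^{m'}$ let $u=4ms-2m'$, and place the unit $\sigma(u-B)$ in the first layer. All its input weights equal $4m$. The number $B$ is chosen below. We have
$$0<e^B\sigma(u-B)\le e^u,\qquad |e^B\sigma(u-B)-e^u|\le e^{2u-B}.$$

Choose $E\ge1$ so that $|u|\le E$ for all monomials and inputs, and so that $k$, $T$ and the absolute values of the coefficients are at most $e^E$. Let $z_{ij}$ be obtained from $Q_{ij}$ by replacing each monomial with the output of its unit. Then
$$|e^Bz_{ij}|\le e^{3E},\qquad|e^Bz_{ij}-Q_{ij}(e^{4s},e^{-2})|\le e^{4E-B}.$$

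Products are formed by finite differences, as in [7]. Fix $b$ with $\sigma^{(r)}(b)\ne0$. For each $i$ and each $S\subseteq\{1,\dots,r\}$, place the unit $\sigma(b+\sum_{j\in S}z_{ij})$ in the second layer. These units satisfy
$$D_i:=\sum_S(-1)^{r-|S|}\sigma\Big(b+\sum_{j\in S}z_{ij}\Big)=\prod_{j=1}^rz_{ij}\int_{[0,1]^r}\sigma^{(r)}\Big(b+\sum_j\theta_jz_{ij}\Big)d\theta .$$
Every derivative of $\sigma$ is bounded, so
$$e^{rB}\sum_{i=1}^kD_i=\sigma^{(r)}(b)\,\Theta_n(e^{4s},e^{-2})+O_r\big(e^{(3r+4)E-B}\big).$$
By (1), the first term on the right has absolute value at least $|\sigma^{(r)}(b)|/2$. It determines the sign once $B=(3r+4)E+C_r$ with $C_r$ large enough. One of the two choices $f=\pm\sum_iD_i$ then solves the problem. Under the last hypothesis of the lemma we can take $E=N^{O(1)}$, which bounds all weights and biases. $\square$

We turn to a single hidden layer. Say that a function $\varphi$ *alternates up to $L$ with margin $\mu$* if $\varphi(0),\dots,\varphi(L)$ alternate in sign and exceed $\mu$ in absolute value. If such a $\varphi$ has the form
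$$\varphi(t)=\tau+\sum_{j=1}^Hv_j\,\sigma(a_jt+b_j), \tag{3}$$
then $\pm\varphi(|x|)$ solves the $L$-bit problem with equal weights on all arcs entering a given hidden unit. The networks of [10] have this form once every second bit is complemented. The next lemma shows that the form is general up to a polynomial change in the number of bits.

**Lemma 3 (Reduction to equal weights)** *Suppose that a network with one hidden layer of $H$ units and arbitrary real weights solves the $N$-bit parity problem with margin $\mu\ge0$. Let $L$ be a positive integer with*
$$N>4HL^2\log(16eNL).$$
*Then for some $i$ and some $y\in\mathbb R^H$, the function $t\mapsto F(y+tw_i)$ alternates up to $L$ with margin $\mu$.*

**Proof** Suppose not. Let $R_i(x)\in\{0,\dots,L-1\}$ be the largest integer up to which $t\mapsto F(Wx+tw_i)$ alternates with margin $\mu$. If $x_i=0$ and $x'$ is obtained from $x$ by setting this bit to one, then $f(x)$ and $f(x')$ have opposite signs. Hence
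$$R_i(x)=R_i(x')+1. \tag{4}$$

We first count the values of the vector $R(x)=(R_1(x),\dots,R_N(x))$. It is determined by the signs, at $y=Wx$, of the $2NL$ functions
$$F(y+tw_i)\pm\mu,\qquad1\le i\le N,\quad0\le t<L.$$
After multiplication by their positive denominators, these are polynomials of degree at most $H$ in the $H$ variables $e^{-y_j}$. By Warren's theorem [15], in the form given in [2], $m\ge n$ polynomials of degree at most $d$ in $n$ real variables have at most $(8edm/n)^n$ sign vectors in $\{-,0,+\}^m$. So $R(x)$ takes at most $(16eNL)^H$ values.

Let $x$ be uniformly distributed, and let $I$ denote mutual information. As in the bounds of [14], a vector with few values reveals little about independent bits:
$$\sum_{i=1}^NI(x_i;R_i)\le\sum_{i=1}^NI(x_i;R)\le I(x;R)\le H\log(16eNL). \tag{5}$$

Now fix $i$, and let $p_t$ be the probability that $R_i=t$ given $x_i=1$. By (4), the corresponding probability given $x_i=0$ is $p'_t=p_{t-1}$, where $p_{-1}=0$. Put
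$$D=\sum_{t=0}^{L-1}\big(\sqrt{p_t}-\sqrt{p_{t-1}}\big)^2 .$$
The Cauchy–Schwarz inequality gives $p_t\le LD$ for each $t$. Summing over $t$ gives $D\ge1/L^2$.

The relative entropy of two distributions $P$ and $Q$ is at least $\|\sqrt P-\sqrt Q\|_2^2$. With $\bar p=(p+p')/2$, it follows that
$$I(x_i;R_i)\ge\tfrac12\|\sqrt p-\sqrt{\bar p}\|_2^2+\tfrac12\|\sqrt{p'}-\sqrt{\bar p}\|_2^2\ge\frac D4\ge\frac1{4L^2}.$$
Together with (5), this contradicts the hypothesis on $N$. $\square$

It remains to bound how long a function (3) can alternate. We shall expand each unit in a series of exponentials and truncate it. The output weights may cause arbitrarily strong cancellation, so the tail must be compared with the truncated sum itself. The following two lemmas provide this comparison.

**Lemma 4 (Extrapolation of power sums)** *Let $G(n)=\sum_{j=1}^hu_j\xi_j^n$ with $u_j$ real and $0<\xi_j\le\rho$. For integers $0\le p_1<\dots<p_h<n$,*
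$$|G(n)|\le\sum_{i=1}^h(h\rho)^{n-p_i}|G(p_i)|.$$

**Proof** By continuity we may assume that the $\xi_j$ are distinct. Cramer's rule gives numbers $\kappa_i$ with $\xi_j^n=\sum_i\kappa_i\xi_j^{p_i}$ for all $j$, and
$$|\kappa_i|=s_\lambda(\xi)/s_\nu(\xi).$$
Here $s_\nu$ is the Schur polynomial belonging to the exponents $p_1,\dots,p_h$, and $s_\lambda$ belongs to the same set with $p_i$ replaced by $n$.

The diagram of $\lambda$ contains that of $\nu$ and has $n-p_i$ more boxes. By Pieri's rule [8], the polynomial $s_\nu\cdot(\xi_1+\dots+\xi_h)^{n-p_i}-s_\lambda$ has nonnegative coefficients. Hence $|\kappa_i|\le(h\rho)^{n-p_i}$. $\square$

For distinct real *frequencies* $\theta_1,\dots,\theta_K$, put $\lambda_k=e^{\theta_k}$ and
$$P(z)=\prod_{k=1}^K(z-\lambda_k)=\sum_{t=0}^KP_tz^t,\qquad\|\psi\|=\sum_{t=0}^K|P_t|\,|\psi(t)|. \tag{6}$$
The $P_t$ are nonzero and alternate in sign, and $\sum_t|P_t|=\prod_k(1+\lambda_k)$.

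**Lemma 5 (Isolation of a group of frequencies)** *Let $0<\epsilon\le\frac12$. Let $S$ be a nonempty set of the frequencies that has diameter at most $\frac12$ and is at distance more than $\epsilon$ from all the others. For $\psi(t)=\sum_kc_ke^{\theta_kt}$, let $\psi_S$ be the sum of the terms with $\theta_k\in S$. Then*
$$\|\psi_S\|\le(C/\epsilon)^K\|\psi\|.$$

**Proof** Subtracting a number $\theta$ from every frequency multiplies both norms by $e^{-K\theta}$. We may therefore assume that $0\in S$.

Take the union of the discs of radius $\epsilon/2$ centred at the points of $S$, and let $\Gamma$ be the image of its boundary under the exponential map. The cycle $\Gamma$ encloses exactly those $\lambda_k$ with $\theta_k\in S$, and it does not enclose $0$. Its length is at most $CK$. On $\Gamma$ we have $e^{-1}\le|z|\le e$ and
$$|z-\lambda_k|\ge c\epsilon(1+\lambda_k)\quad\text{for all }k.$$
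For $|\theta_k|\le2$ this follows from $|e^w-1|\ge c|w|$ for $|w|\le3$. For $|\theta_k|>2$ it follows by comparing moduli.

By the residue theorem,
$$\psi_S(t)=\frac1{2\pi i}\int_\Gamma\frac{z^tQ(z)}{P(z)}\,dz,\qquad Q(z)=\sum_k\frac{c_kP(z)}{z-\lambda_k}=\sum_{s=0}^{K-1}\psi(s)\sum_{m>s}P_mz^{m-s-1}.$$
By Newton's inequalities the sequence $|P_m|$ is unimodal. Let its maximum be at $m_0$. For each $s<m_0$, replace the inner sum by $-\sum_{m\le s}P_mz^{m-s-1}$. This changes the integrand by a multiple of $z^{t-s-1}$, whose integral over $\Gamma$ is zero.

Every $P_m$ that now accompanies $\psi(s)$ satisfies $|P_m|\le|P_s|$. The modified $Q$ is thus at most $(K+1)e^K\|\psi\|$ in absolute value on $\Gamma$. For $0\le t\le K$ we obtain
$$|\psi_S(t)|\le(C/\epsilon)^K\,\|\psi\|\Big/\prod_k(1+\lambda_k).$$
Multiplying by $|P_t|$ and summing over $t$ proves the lemma. $\square$

**Lemma 6 (Length of an alternation)** *Let $\Lambda\ge1$, and let a function (3) alternate up to $L$ with margin $\mu\ge 0$. Suppose that*

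*(a) every nonzero $a_j$ satisfies $|a_j|\ge1/\Lambda$, or*

*(b) $\mu\ge2^{-\Lambda}\sum_j|v_j|$.*

*Then $L\le CH^2(H+\Lambda)\log(2H\Lambda)$.*

**Proof** Units with $a_j=0$ are absorbed into the constant term. On an interval where no $a_jt+b_j$ changes sign,
$$\varphi(t)=\tau'+\sum_ju_j\frac{E_j(t)}{1+E_j(t)},\qquad E_j(t)=e^{-|a_jt+b_j|}=e^{\alpha_jt+\beta_j}, \tag{7}$$
with $|u_j|=|v_j|$ and $|\alpha_j|=|a_j|$.

*Case (b).* The line is covered by at most $H+1$ such intervals. On each of them, truncate
$$\frac1{1+E}=\sum_{n\ge0}\frac{(1-E)^n}{2^{n+1}}$$
after $m=\lceil\Lambda\rceil$ terms. The error is at most $2^{-m}$ for $0\le E\le1$, so the signs of $\varphi$ at the points $0,\dots,L$ are preserved. The result is a real exponential sum with at most $Hm$ frequencies. A nonzero sum of this kind has fewer than $Hm$ real zeros. Hence $L+1\le(H+1)Hm$.

*Case (a).* By the prime number theorem there is an integer $M\le CH\log(2H)$ such that $(M/2,3M/4]$ contains at least $H$ primes. Put
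$$\epsilon=\frac1{4HM^2\Lambda},\qquad B=C_1H\log(2H\Lambda),$$
where $C_1$ is a large absolute constant.

The set where $|a_jt+b_j|<B$ is an interval of length at most $2B\Lambda$. Removing these sets leaves at most $H+1$ intervals. We show that none of them contains $HM+2$ of the points $0,\dots,L$. This gives
$$L+1\le H(2B\Lambda+1)+(H+1)(HM+1),$$
which is the required bound.

Suppose that one of them does. After a translation, $\varphi$ alternates at $t=0,\dots,HM+1$, and (7) holds there with $E_j(t)\le e^{-B}$. Join two units when $|\alpha_j-\alpha_k|\le\epsilon$, and call the connected components *groups*. Within a group the $\alpha_j$ differ by at most $H\epsilon$. For a group $A$ let
$$G_{A,n}(t)=\sum_{j\in A}u_jE_j(t)^n .$$
Then $\varphi=\psi+\chi$, where
$$\psi=\tau'+\sum_A\sum_{n=1}^M(-1)^{n-1}G_{A,n},\qquad\chi=\sum_A\sum_{n>M}(-1)^{n-1}G_{A,n}.$$

Use the norm (6) that belongs to the distinct numbers among $0$ and the $n\alpha_j$ with $1\le n\le M$. There are $K\le HM+1$ of them. We have $\sum_tP_t\psi(t)=0$, while the terms $P_t\varphi(t)$ all have the same sign. Therefore
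$$0<\|\varphi\|=\Big|\sum_tP_t\chi(t)\Big|\le\|\chi\|,\qquad\|\psi\|\le2\|\chi\|. \tag{8}$$

We next find parts of $\psi$ that cannot be cancelled. Prime multiples of the slopes have been used to prove that sigmoids are linearly independent (see [16]), and we need a quantitative form of that idea. Call a prime $p\in(M/2,3M/4]$ *private* for $A$ if the set $\{p\alpha_j:j\in A\}$ is at distance more than $\epsilon$ from $0$ and from every $n\alpha_k$ with $1\le n\le M$, other than those with $n=p$ and $k\in A$.

The condition for $0$ always holds. So does the condition for $k\in A$ and $n\ne p$, since then
$$|p\alpha_j-n\alpha_k|\ge|\alpha_k|-MH\epsilon>\epsilon .$$
A unit $k\notin A$ can violate the condition for at most one prime. To see this, suppose that $|p\alpha_j-n\alpha_k|\le\epsilon$ and $|q\alpha_{j'}-n'\alpha_k|\le\epsilon$, with $p\ne q$ and $j,j'\in A$. Then
$$|pn'-qn|\,|\alpha_k|\le(p+q)\epsilon+pq\,|\alpha_j-\alpha_{j'}|\le(2M+HM^2)\epsilon<1/\Lambda .$$
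Thus $pn'=qn$, and $p$ divides $n$. Since $n\le M<2p$, we get $n=p$. This gives $|\alpha_j-\alpha_k|\le\epsilon$, contrary to $k\notin A$.

At most $H-|A|$ units lie outside $A$, so we can select $|A|$ private primes for $A$. For each of them, the frequencies of $G_{A,p}$ form a set of diameter at most $MH\epsilon\le\frac14$. Lemma 5 gives
$$\|G_{A,p}\|\le(C/\epsilon)^{HM+1}\|\psi\|.$$

Let $\delta=He^{-B}\le\frac12$. Lemma 4, applied at each $t$ with $\xi_j=E_j(t)$, gives
$$\sum_{n>M}|G_{A,n}(t)|\le\sum_p|G_{A,p}(t)|\sum_{n>M}\delta^{n-p}\le\delta^{M/4}\sum_p|G_{A,p}(t)|,$$
where $p$ runs over the selected primes. There are at most $H$ selected pairs $(A,p)$ in all. Hence
$$\|\chi\|\le H\delta^{M/4}(C/\epsilon)^{HM+1}\|\psi\|.$$
Since $\log(C/\epsilon)=O(\log(2H\Lambda))$, the right side is at most $\|\psi\|/4$ when $C_1$ is large enough. This contradicts (8). $\square$

The six lemmas give the following theorem.

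**Theorem 1**

1. *The $N$-bit parity problem is solved by a standard sigmoidal network with two hidden layers, integer input weights and*
$$\exp\Big(O\Big(\frac{\log N}{(\log\log N)^{1/4}}\Big)\Big)=N^{o(1)}$$
*hidden units.*
2. *For every $\varepsilon>0$, it is solved by a network of the same kind with $O(N^\varepsilon)$ hidden units in which all weights and biases are at most $N^{O(1)}$ in absolute value.*
3. *Let $N\ge2$ and $1\le\Lambda\le N$, and let a network with one hidden layer of $H$ units solve the problem. Suppose that every nonzero input weight has absolute value at least $1/\Lambda$, or that the network has margin $2^{-\Lambda}\sum_j|v_j|$. Then*
$$N\le CH^5(H+\Lambda)^2\log^3N .$$
*In particular, $H\ge N^{1/7-o(1)}$ whenever the input weights are integers, for arbitrary real biases and output weights.*

**Proof** For parts 1 and 2, take the least $n$ allowed by the corresponding part of Lemma 1 with $2^n>N$, and apply Lemma 2. In both cases $2^n=O(N)$, and in the first $2^r\le n$.

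For part 3 we may assume $H\le N$. Let $L$ be the least integer above the bound of Lemma 6. A function $t\mapsto F(y+tw_i)$ has the form (3), with the same output weights as the network and with the entries of $w_i$ as slopes. By Lemma 6, it cannot alternate up to $L$ with the relevant margin, which is $0$ under the first hypothesis. Lemma 3 then gives $N\le4HL^2\log(16eNL)$, and the stated inequality follows. $\square$

## 3. Conclusion

A second hidden layer lowers the number of sigmoidal units needed for parity below every power of $N$. Threshold networks of fixed depth cannot do this [4], and neither can one sigmoidal hidden layer with integer input weights. Part 2 of the theorem shows that the lower bound of [12] depends on its margin condition, since polynomially bounded weights alone do not force a power of $N$. Our networks need very high precision, and they are not proposed as practical solutions.

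The lower bound for one hidden layer is a positive power of $N$ whenever $\Lambda\le N^{1/2-\delta}$ for a fixed $\delta>0$. We have not proved it for networks that have both smaller nonzero input weights and a smaller margin than this allows. Lemma 3 does apply to such networks, and reduces that case to functions (3) of one variable. We do not claim that the exponent $1/7$ is sharp.

## Appendix

We prove part 2 of Lemma 1. The encoding of $a^2$ and the merging of rows or columns are taken from [1]. We replace the separation identity of [1] by an identity of fixed size, which keeps the coefficients under control. All implied constants may depend on $\varepsilon$.

*An identity.* Hrubeš [3] proved that for every $D$ there are $s=O(D^{1.62})$ complex bilinear forms $f_k=\sum_{a,b}U_k(a,b)x_ay_b$ with
$$(x_1^2+\dots+x_D^2)(y_1^2+\dots+y_D^2)=f_1^2+\dots+f_s^2 .$$
Differentiate with respect to $x_a,x_{a'},y_b,y_{b'}$ and take real parts. This gives
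$$[a=a']\,[b=b']=V(a,b;a',b')+V(a,b';a',b), \tag{9}$$
where
$$V(a,b;a',b')=\tfrac12\operatorname{Re}\sum_kU_k(a,b)U_k(a',b')$$
is a real matrix of rank at most $2s$.

Fix an even $r\ge5/\varepsilon$ and a positive integer $J$ with $3(0.9)^{J/2}\le\varepsilon/2$. Put $g=r^{2^J}$. Fix a multiple $d$ of $4$, with $d\ge6J/\varepsilon$, so large that $V$ has rank at most $2^{7d/4}$ for $D=2^d$.

*Diagrams.* A *diagram* is a directed multigraph with the same even number of edges for every ordered pair of vertices, loops included. Each edge has a *width* $e$, which is a multiple of $d$, and each of its two ends carries a label of $e$ bits. Each vertex has a table that assigns a Laurent polynomial to the labels at that vertex. The *value* of the diagram is the sum of the products of the table entries, over all labellings in which the two ends of each edge agree. An edge can be widened without changing the value, by extending the tables by zero.

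Let $\Psi$ be the number of edges multiplied by the sum of their squared widths. The total width is at most $\sqrt\Psi$.

*The first diagram.* Put $\beta=2^{n/g^2}$. Write $a<2^n$ in base $\beta$ as $a=\sum_{p,q=0}^{g-1}a_{pq}\beta^{p+gq}$, and set
$$h_p(Z)=\sum_qa_{pq}Z^q,\qquad h(Z)=\sum_p\beta^ph_p(Z).$$
Then $a=h(\beta^g)$. Lagrange interpolation of $h^2$ at $0,\dots,2g-1$ gives
$$a^2=\sum_{u=0}^{2g-1}\gamma_uh(u)^2,$$
with integers $\gamma_u=O(2^{2n})$ that do not depend on $a$.

Take vertices $0,\dots,g-1$, with two edges from $p$ to $i$ that carry $h_p(i)$ and $h_p(i+g)$. A width of $n/g^2+O(1)$ suffices. The table at $i$ is zero unless its outgoing labels are the values of a polynomial $h_i$ of the above form. In that case $h_i$ is unique, and the entry is
$$(-X)^{\beta^ih_i(\beta^g)}\,Y^{\gamma_iz_i^2+\gamma_{i+g}z_{i+g}^2}.$$
Here $z_u$ is the value of $h(u)$ computed from the incoming labels. Each $a$ contributes exactly one labelling, so the diagram has value $\Theta_n$. It satisfies $\Psi=(2n+O(1))^2\le9n^2$. Each table has $O(2^{4n/g})$ entries, and each nonzero entry is a signed monomial with exponents at most $2^{O(n)}$ in absolute value.

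*One round of merging.* Consider a diagram with $q^2$ vertices, $q$ even, and $\Psi\le9n^2$. Arrange the vertices in a $q\times q$ grid, and number the edges of each ordered pair. Pair edge $2m-1$ from $(i,j)$ to $(k,l)$ with edge $2m$ from $(i,l)$ to $(k,j)$. Every edge belongs to exactly one pair.

Call the end labels of these two edges $a,a'$ and $b,b'$. Then $a,b$ lie in row $i$ and $a',b'$ in row $k$. Also, $a,b'$ lie in column $j$ and $a',b$ in column $l$.

Let the larger and smaller widths in the pair be $e$ and $e'$. Cut the first $e'$ bits of each label into blocks of $d$ bits, and apply (9) to each block. Doing this for all pairs and expanding gives at most $2^{3n/d}$ terms.

Fix one term. Suppose that a pair uses the first summand of (9) in $u$ blocks and the second in $u'=e'/d-u$ blocks. The function that now joins its four labels has rank

- at most $2^{e+e'-ud/4}$ as a matrix indexed by $(a,b)$ and $(a',b')$, and
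- at most $2^{e+e'-u'd/4}$ as a matrix indexed by $(a,b')$ and $(a',b)$.

Here the trivial bound $2^{2d}$ is used for each block of the unfavourable kind.

Factor the first matrix block by block. The pair then becomes one edge of width $e+e'-ud/4$ from row $i$ to row $k$. If this is done for all pairs, each row can be merged into one vertex. Its table is the sum, over the old labels in the row, of the product of the old tables and the matrix factors. The same can be done for columns, with the second matrix. In both cases the term is the value of a diagram with $q$ vertices and half as many edges. The number of edges per ordered pair is multiplied by $q^2/2$, so it stays even.

By convexity in $u$ and the Cauchy–Schwarz inequality, the mean of the two possible squared widths is at most
$$\tfrac12\Big[(e+e')^2+\big(e+\tfrac34e'\big)^2\Big]\le\tfrac{57}{32}\,(e^2+e'^2).$$
One of the two directions therefore multiplies $\Psi$ by at most $57/64<0.9$. We choose that direction for this term. Rounding the widths up to multiples of $d$ adds $O(n)$ to $\Psi$.

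*The count.* For large $n$, induction shows that $\Psi\le9(0.9)^jn^2$ after $j$ rounds. After $J$ rounds, $\Theta_n$ is a sum of the values of at most $2^{3Jn/d}\le2^{\varepsilon n/2}$ diagrams. Each has $r$ vertices and total width at most $\varepsilon n/2$. Writing out the sums over labellings gives (2) with $k\le2^{\varepsilon n}$.

Each final vertex is a union of $g/r$ original vertices, and there are only $O(1)$ such unions. Its table entries are linear combinations of products of one entry from each of these original vertices. Hence $T=O(2^{4n/r})\le2^{\varepsilon n}$, and the exponents are at most $2^{O(n)}$ in absolute value. Finally, the factorizations of single blocks can be fixed in advance. Every coefficient is then a sum of $2^{O(n)}$ products of $O(n)$ numbers from a fixed finite set, and so is at most $2^{O(n)}$ in absolute value. $\square$
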